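# A Short Proof for Iterative Merging in Cooperative Data Exchange, with a Corrected Last Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iterative merging (IM) algorithm of Ding, Kennedy and Sadeghi for cooperative data exchange without packet-splitting, over a field with more elements than there are clients. Their main theorem asserts that IM, started from a lower bound, returns the minimum sum-rate and a strategy attaining it. We prove the first assertion, with evident misprints in the pseudocode corrected. The second assertion is false as stated: on an eight-client system, the last step of IM destroys universal recovery whatever choices are made. We prove that it becomes true when this step alone is replaced by a greedy reduction. Both results follow from one short induction along the merges, which uses only the cut-set conditions and the submodularity of the size of a union.

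## I. Introduction

When a wireless broadcast leaves each of several nearby clients with only part of a packet set, the clients can complete the set by sending coded packets to one another. This is cooperative data exchange (CDE), introduced in [2]. The basic problem is to let every client recover every packet with as few transmissions as possible.

A randomized algorithm for this problem was given in [3], and deterministic algorithms based on submodular function minimization in [4]–[6]. Ding, Kennedy and Sadeghi [1] proposed a bottom-up alternative. Their IM algorithm merges clients into coalitions, assigns rates at each merge, and finally subtracts any surplus from a single client. Theorem 5.3 of [1] states that the result is optimal. Its proof goes through Queyranne's ordering [7], a max-over-partitions formula for the minimum sum-rate, and the claim that each partition generated is best among those of its size. The related analyses in [5], [6], [8] rest on Dilworth truncation. We know of no other proof of the theorem itself.

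In this paper, we first show by a counterexample that the final subtraction is wrong, so the strategy half of the theorem cannot be proved as printed. We then prove the sum-rate half for the unchanged algorithm, and the strategy half with only the final subtraction replaced. The proof needs none of the tools just listed. It shows that no merge crosses the boundary of a maximal tight set, which gives the optimal value and an optimal strategy at once.

Several ingredients are borrowed. Uncrossing maximal tight sets is a standard method for intersecting submodular functions; see Frank and Tardos [9]. Our replacement step is the modified Edmonds algorithm of [5, Algorithm 2], with the rates of IM as upper limits. The idea that a minimal profitable group may safely be merged is close to Narayanan's fusion sets [10] and to agglomerative info-clustering [11]. The contributions here are the counterexample and the direct induction on the rates that IM assigns.

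## II. System Model and Problem Statement

There are $L$ independent packets in $\mathbb F_q$ and a set $\mathcal K=\{1,\dots,K\}$ of clients, where $2\le K<q$. Client $j$ holds the set $\mathcal H_j$ of packets, and each packet is held by some client. A *strategy* is a vector $r$ of nonnegative integers: client $j$ broadcasts $r_j$ linear combinations of its packets, without loss. Packets may not be split. For $S\subseteq\mathcal K$, write
$$r(S)=\sum_{j\in S}r_j,\qquad \mathcal H_S=\bigcup_{j\in S}\mathcal H_j .$$

A strategy achieves *universal recovery* if the combinations can be chosen so that every client decodes all packets. Let $\alpha^*$ be the least *sum-rate* $r(\mathcal K)$ of such a strategy. The problem is to find $\alpha^*$ and a *minimum sum-rate strategy*, that is, one achieving universal recovery with sum-rate $\alpha^*$.

## III. Minimum Sum-rate Strategy

A strategy $r$ achieves universal recovery if and only if
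$$r(\mathcal K\setminus S)\ge L-|\mathcal H_S|\qquad\text{for all nonempty }S\subseteq\mathcal K. \tag{1}$$
These are the cut-set conditions [4], [5]; the Appendix recalls their proof. They force $r_j\ge0$, as $S=\mathcal K\setminus\{j\}$ shows.

For an integer $\alpha$, put $v_\alpha(S)=\alpha-L+|\mathcal H_S|$, so that $v_\alpha(\mathcal K)=\alpha$. If $r(\mathcal K)=\alpha$, then (1) reads
$$r(S)\le v_\alpha(S)\qquad\text{for all nonempty }S\subseteq\mathcal K. \tag{2}$$
Since $\mathcal H_{S\cap T}\subseteq\mathcal H_S\cap\mathcal H_T$, we have
$$v_\alpha(S\cup T)\le v_\alpha(S)+v_\alpha(T)-v_\alpha(S\cap T). \tag{3}$$

For a nonempty family $\mathcal Y$ of disjoint client sets, let $\tilde{\mathcal Y}$ be its union and let
$$\xi_\alpha(\mathcal Y)=v_\alpha(\tilde{\mathcal Y})-\sum_{X\in\mathcal Y}v_\alpha(X).$$
This is $0$ when $\mathcal Y$ has one member.

## IV. Error in the Iterative Merging Algorithm

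We restate the algorithm of [1]. Steps 1–5 are lines 1–12 of its Algorithm 1, and Step 6 is lines 13–15.

**Algorithm 1 (IM).** The input is an integer $\alpha\le\alpha^*$.

1. Replace $\alpha$ by the largest of $\alpha$, $\big\lceil\sum_j\frac{L-|\mathcal H_j|}{K-1}\big\rceil$ and $\max_j\big(2L-|\mathcal H_j|-|\mathcal H_{\mathcal K\setminus\{j\}}|\big)$.
2. Let $\mathcal W$ be the partition of $\mathcal K$ into singletons, and let $r=0$.
3. Among the nonempty $\mathcal Y\subsetneq\mathcal W$ with $\xi_\alpha(\mathcal Y)<0$, if there are any, choose one of least size and, subject to that, of least $\xi_\alpha$. Call UpdateRates$(\mathcal Y)$ and replace the members of $\mathcal Y$ in $\mathcal W$ by $\tilde{\mathcal Y}$.
4. If $\alpha>\sum_{X\in\mathcal W}v_\alpha(X)$, add $1$ to $\alpha$ and go to Step 2. Otherwise, if Step 3 made a merge and $|\mathcal W|>2$, go to Step 3.
5. Call UpdateRates$(\mathcal W)$.
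6. Let $\Delta r=\max\{r(\mathcal K)-\alpha,0\}$. Subtract $\Delta r$ from one $r_j$ such that $r_j-\Delta r\ge L-|\mathcal H_{\mathcal K\setminus\{j\}}|$. Return $\alpha$ and $r$.

**Algorithm 2 (UpdateRates$(\mathcal Y)$).**

1. Set $a=\Big\lceil\sum_{X\in\mathcal Y}\frac{|\mathcal H_{\tilde{\mathcal Y}}|-|\mathcal H_X|}{|\mathcal Y|-1}\Big\rceil$, and $R_X=a-|\mathcal H_{\tilde{\mathcal Y}}|+|\mathcal H_X|$ for each $X\in\mathcal Y$.
2. Subtract $\Delta=\sum_{X\in\mathcal Y}R_X-a$ from one of the numbers $R_X$. (The choice of $a$ gives $\Delta\ge0$.)
3. For each $X\in\mathcal Y$ with $r(X)<R_X$, add the shortfall to the rate of any one client in $X$.

The printed pseudocode needs the following readings.

- In Step 1 we round up, and we take a maximum over $j$ where [1] prints a sum. The sum would be $16$ for the system in Fig. 1 of [1], where $\alpha^*=5$.
- In $R_X$ we use $+|\mathcal H_X|$, as Proposition 3.1 and Example 5.1 of [1] do. The pseudocode has a minus sign.
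- In [1], $\Delta$ is taken from a coalition with no rates yet, and the client in Step 6 from a set that is undefined there. We allow any coalition and any qualifying client, so every intended choice is covered.

The error below remains after these corrections.

**Example 4.1.** Let $K=8$ and $L=31$. Each packet is held by exactly two clients:

| Pairs of clients | Packets shared by each pair |
|---|---|
| $\{1,2\},\ \{3,4\},\ \{5,6\},\ \{7,8\}$ | 4 |
| $\{1,3\},\ \{2,4\},\ \{5,7\},\ \{6,8\},\ \{4,5\}$ | 3 |

Each of the halves $A=\{1,2,3,4\}$ and $B=\{5,6,7,8\}$ holds $17$ packets and misses $14$. By (1), universal recovery requires
$$r(A)\ge14,\qquad r(B)\ge14. \tag{4}$$
Hence $\alpha=28$ is an admissible input. Step 1 keeps it, since the other two terms are $27$ and $24$.

For two coalitions, $\xi_{28}(\{X,X'\})=3-|\mathcal H_X\cap\mathcal H_{X'}|$, so they may merge exactly when they share more than three packets. The merges are therefore forced, up to order. They form the four pairs in the first row of the table, and they form $A$ and $B$ from two pairs each. The sum in Step 4 decreases to $v_{28}(A)+v_{28}(B)=28$, so there is no restart.

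When $\mathcal Y=\{X,X'\}$, UpdateRates has $\Delta=0$ and $R_X=|\mathcal H_X\setminus\mathcal H_{X'}|$. The four merges of single clients thus give
$$r=(3,3,3,6,6,3,3,3).$$
The other calls change nothing. They ask for $4$ from $\{1,2\}$ and $\{7,8\}$, for $7$ from $\{3,4\}$ and $\{5,6\}$, and for $14$ from $A$ and $B$.

Now $r(A)=r(B)=15$, and Step 6 takes $\Delta r=2$ from a single client. One half is left with $13$ transmissions, contrary to (4). So every execution returns a strategy that fails universal recovery.

## V. Corrected Iterative Merging Algorithm

In Example 4.1 the surplus has to be removed in two different places. We therefore replace Step 6 by the following.

**Step 6′.** Set $x=r$. For $j=1,\dots,K$ in turn, compute
$$e_j=\max\{\,x(S)-v_\alpha(S): j\in S\subseteq\{1,\dots,j\}\,\},$$
and subtract $e_j$ from $x_j$ if $e_j>0$. Return $\alpha$ and $x$.

**Theorem 5.1.** *In the model of Section II, run Steps 1–5 of Algorithm 1 on an integer $\alpha\le\alpha^*$, with any permitted choices.*

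*(a) The run terminates with $\alpha=\alpha^*$.*

*(b) Step 6′ then returns a minimum sum-rate strategy $x\le r$.*

*In particular, the vector $r$ after Step 5 achieves universal recovery, and the original Step 6 is correct whenever $\Delta r=0$.*

*Proof.* **1) The estimate never exceeds $\alpha^*$.** The two bounds in Step 1 are at most $\alpha^*$. For the first, sum (1) over all singletons $S$. For the second, add (1) for $\{j\}$ and for its complement. If $\alpha=\alpha^*$, summing (2) over $\mathcal W$ for an optimal strategy shows that Step 4 does not increase $\alpha$. So $\alpha\le\alpha^*$ throughout. Each pass from Step 2 makes fewer than $K$ merges, so the run terminates.

From now on we consider only the last pass. Write $v=v_\alpha$ and $\xi=\xi_\alpha$, and let $r$ be the vector after Step 5. A *coalition* is a singleton or the union of a family given to UpdateRates. The last coalition formed is $\mathcal K$.

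**2) What one call provides.** Every family $\mathcal Y$ given to UpdateRates has at least two members and satisfies
$$\xi(\mathcal Y)\le0,\qquad \xi(\mathcal Z)\ge0\quad\text{for }\emptyset\ne\mathcal Z\subsetneq\mathcal Y.$$
In Step 3 this holds because $\mathcal Y$ has least size. In Step 5 the first inequality is the test passed in Step 4. The second holds because either $|\mathcal W|=2$ or Step 3 found no candidate.

Put $U=\tilde{\mathcal Y}$ and $d=v(U)-a$. The number rounded up to give $a$ equals $v(U)+\xi(\mathcal Y)/(|\mathcal Y|-1)$, so $d\ge0$. After the subtraction of $\Delta$, the numbers $R_X$ sum to $a$ and satisfy $R_X\le v(X)-d$. Also $r(X)\ge R_X$, since rates only grow during a pass. With $R(\mathcal Z)=\sum_{X\in\mathcal Z}R_X$, we obtain
$$v(U)=R(\mathcal Y)+d,\qquad v(\tilde{\mathcal Z})\ge\sum_{X\in\mathcal Z}v(X)\ge R(\mathcal Z)+d\quad\text{for }\emptyset\ne\mathcal Z\subsetneq\mathcal Y. \tag{5}$$

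**3) The induction.** Let $y$ be a vector with $y(S)\le v(S)$ for all nonempty $S$. Call a nonempty set *tight* if equality holds.

*Claim. If some set is tight, and every client $j$ with $y_j<r_j$ lies in a tight set, then $\mathcal K$ is tight.*

By (3), two intersecting tight sets have a tight union. So the maximal tight sets are pairwise disjoint. We show that every coalition meeting a maximal tight set is contained in it. Applied to $\mathcal K$, this proves the claim.

The statement is trivial for singletons. Assume it for the members of $\mathcal Y$, and let $T_1,\dots,T_m$ be the maximal tight sets that meet $U=\tilde{\mathcal Y}$. By disjointness, it suffices to rule out that $m\ge1$ and no $T_i$ contains $U$.

In that case each $U\cap T_i$ is the union of a nonempty proper subfamily $\mathcal Z_i$ of $\mathcal Y$. The remaining members of $\mathcal Y$ form a family $\mathcal Z_0$, possibly empty. They meet no tight set, so $y(X)\ge r(X)\ge R_X$ for $X\in\mathcal Z_0$. Let $V=U\cup T_1\cup\dots\cup T_m$. Adjoining the $T_i$ one at a time by (3), and then using (5), gives
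$$
\begin{aligned}
v(V)&\le v(U)+\sum_{i=1}^m\big(v(T_i)-v(U\cap T_i)\big)\\
&\le R(\mathcal Y)+d+\sum_{i=1}^m\big(y(T_i)-R(\mathcal Z_i)-d\big)\\
&=R(\mathcal Z_0)+\sum_{i=1}^m y(T_i)-(m-1)d\ \le\ y(V).
\end{aligned}
$$
Thus $V$ is tight. It strictly contains the maximal tight set $T_1$, a contradiction.

**4) The output.** Let $x\le r$ be the integer vector produced by Step 6′. Round $j$ enforces $x(S)\le v(S)$ for the sets with largest element $j$, and makes one of them tight if it lowers $x_j$. Later rounds do not touch these sets. So $x$ satisfies (2), and each lowered client lies in a set that is tight for $x$.

Let $\varepsilon\ge0$ be the minimum of $v(S)-x(S)$ over nonempty $S$. Form $y$ from $x$ by adding $\varepsilon$ to one client of a minimizing set. Then $y$ satisfies (2) and has a tight set. If $\varepsilon=0$, then $y=x$. If $\varepsilon>0$, no client was lowered, so $y\ge r$. In both cases the claim applies and gives $y(\mathcal K)=\alpha$. Therefore
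$$x(\mathcal K)=\alpha-\varepsilon,\qquad x(S)\le v(S)-\varepsilon=v_{\alpha-\varepsilon}(S)\quad\text{for all nonempty }S.$$
By (2), $x$ achieves universal recovery with sum-rate $\alpha-\varepsilon$. Hence $\alpha^*\le\alpha-\varepsilon\le\alpha\le\alpha^*$, which proves (a) and (b).

Finally, $r\ge x$, so $r$ satisfies (1). If $\Delta r=0$, then $r(\mathcal K)\le x(\mathcal K)$, and so $r=x$. ∎

The proof does not use the preference for least $\xi_\alpha$ in Step 3. Any inclusion-minimal candidate may be merged.

**Example 5.2.** For the system of Example 4.1, Step 6′ takes one transmission from client $4$ and one from client $8$. It returns $(3,3,3,5,6,3,3,2)$, of sum-rate $\alpha^*=28$.

## VI. Complexity

Steps 1–5 are unchanged, and Step 6′ can be skipped when $r(\mathcal K)=\alpha$. Otherwise it takes at most $K$ minimum-cut computations.

In round $j$, join a source to client $j$ with infinite capacity, and to each client $i<j$ with capacity $x_i$. These $x_i$ are already final, hence nonnegative. Join each of these clients to its packets with infinite capacity, and each packet to a sink with capacity $1$. The minimum cut has value
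$$\min_{j\in S\subseteq\{1,\dots,j\}}\big(x(\{1,\dots,j\}\setminus S)+|\mathcal H_S|\big),$$
which determines $e_j$.

This is more work than the original Step 6, and the running times reported in [1] do not include it. Given $\alpha^*$, the same greedy procedure without upper limits already finds an optimal strategy [5]. What Theorem 5.1(b) adds is that the rates accumulated by IM never need to be raised.

## VII. Conclusion

We proved that IM, read as in Section IV and started from a lower bound, finds the minimum sum-rate, and that its accumulated rates dominate a minimum sum-rate strategy. We showed that subtracting the surplus from one client can fail, and that a greedy reduction always succeeds. One inequality per merge was enough for both positive results.

## Appendix: The Cut-set Conditions

We include the standard argument for (1). The clients in $S$ jointly miss $L-|\mathcal H_S|$ packets and hear only $r(\mathcal K\setminus S)$ symbols from outside $S$. So (1) is necessary.

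Conversely, assume (1). Let each transmission combine its sender's packets with distinct indeterminate coefficients. Fix a client $i$ and a set $Q$ of packets that it misses. The set $S$ of clients holding no packet of $Q$ contains $i$, and
$$|Q|\le L-|\mathcal H_S|\le r(\mathcal K\setminus S).$$
The right side counts the transmissions that involve a packet of $Q$. By Hall's theorem, the packets missed by $i$ can be matched to distinct transmissions involving them. The corresponding square coefficient matrix therefore has a nonzero determinant, of degree at most one in each indeterminate.

The product of these determinants over all clients is a nonzero polynomial of degree at most $K<q$ in each indeterminate. It is therefore nonzero at some point over $\mathbb F_q$. With those coefficients, every client decodes. ∎
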